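\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\mah}{\mathrm{m}}
\newcommand{\gar}{\mathfrak{g}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\IE}{I_{\mathsf{E}}}
\newcommand{\IG}{I_{\mathsf{G}}}
\newcommand{\hE}{\mathsf{h}_{\mathsf{E}}}
\newcommand{\hG}{\mathsf{h}_{\mathsf{G}}}
\newcommand{\eS}{\varepsilon^{\mathrm{SIR}}}
\newcommand{\sS}{\sigma^{\mathrm{SIR}}}

\begin{document}
\title{On the Entropy Thresholds of Intersymbol Interference Channels and Lehmer's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
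\maketitle

\begin{abstract}
In this paper, we bound how accurately the threshold of a binary-input intersymbol interference channel with erasures can predict its threshold with Gaussian noise. Both thresholds are taken where the symmetric information rate equals a fixed $R\in(0,1)$, and are measured by the entropy of a filter output given its noisy version. Over all real filters of memory at most $\nu$, the largest amount by which the erasure threshold exceeds the Gaussian one is $\Theta(\sqrt\nu)$ bits. In the opposite direction, the largest amount is $\Theta(\nu)$ for $R>R_*$ and $O(\nu^{1-\alpha})$ for $R<R_*$. Here $\alpha>0$ is a constant, and $R_*<0.235$ is the infimum of the Garsia entropy over nonzero numbers other than roots of unity. Hence, the two thresholds agree to within $o(\nu)$ for all filters at some rate if and only if Lehmer's conjecture on the Mahler measure is true. We finally construct, at rates above $0.406$, pairs of channels whose entropy ranking is reversed when erasures are replaced by Gaussian noise.
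\end{abstract}

\section{Introduction}

Erasure channels are a standard surrogate for noisy channels in the analysis of iterative decoding. On memoryless channels, the threshold of a low-density parity-check (LDPC) code is observed to depend little on the type of noise once it is expressed as an entropy \cite{Fra06}. For spatially coupled LDPC (SC-LDPC) codes of large degrees over binary memoryless symmetric channels, this follows from their universality \cite{Kud13}.

Intersymbol interference (ISI) channels with erasures were analyzed in \cite{Pfi08}, and evidence that SC-LDPC codes approach the symmetric information rate (SIR) of ISI channels was given in \cite{Ngu12}. Mashauri, Graell i Amat, and Lentmaier \cite{Mas24} compared erasures with additive white Gaussian noise (AWGN) for three filters, of memory $1$, $2$, and $4$. They found that the erasure probability and the signal-to-noise ratio rank these filters in opposite orders. The rankings agreed when both thresholds were expressed by the entropy $H(Z|Y)$ of a filter output $Z$ given the received symbol $Y$, and the authors concluded that this is the proper parameter for the comparison. Their belief propagation (BP) thresholds for the two noise models differ by $0.002$, $0.07$, and $0.38$ bits. We are not aware of nontrivial bounds on this difference for general filters.

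In this paper, we determine how far the entropy comparison can be taken. We consider SIR thresholds at a fixed rate $R\in(0,1)$ and all real filters of memory at most $\nu$. In the worst case, erasures overestimate the AWGN threshold by $\Theta(\sqrt\nu)$ bits. Above a critical rate $R_*<0.235$ they can underestimate it by $\Theta(\nu)$ bits, and at rate $1/2$ a truncated one-pole filter already does so. Our main contribution is a converse: below $R_*$, the difference is $O(\nu^{1-\alpha})$ for all filters. By a theorem of Breuillard and Varj\'u \cite{Bre20}, $R_*$ is positive exactly when Lehmer's conjecture holds. Their reformulations of that conjecture \cite{Bre20,Bre19} rest on sums of powers of one given number. Here the taps are arbitrary real numbers, and the algebraic number has to be extracted from the filter. We further show that the entropy ranking can be reversed at rates above $0.406$, also for the BP and maximum a-posteriori (MAP) thresholds of regular ensembles.

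\section{System Model}

A filter is a nonzero polynomial $h(z)=\sum_{i=0}^{\nu}h_iz^i$ with real taps, where $\nu\ge2$. The inputs $X_t$ are independent and uniform on $\{+1,-1\}$. The filter output $Z_t=\sum_ih_iX_{t-i}$ takes values in a finite set $\mZ$. With erasures, $Y_t=Z_t$ with probability $1-\varepsilon$ and $Y_t=\mathord{?}$ otherwise. With AWGN, $Y_t=Z_t+\sigma W_t$, where $W_t$ is standard Gaussian. The noise is memoryless in both cases. The SIR
\[
\lim_{N\to\infty}\tfrac1N I(X_0^{N-1};Y_0^{N-1}|X_{<0})
\]
is denoted by $\IE(\varepsilon)$ and $\IG(\sigma)$, respectively. Both functions are nonincreasing. Entropies are in bits and $\log=\log_2$.

For $R\in(0,1)$, let $\eS=\sup\{\varepsilon:\IE(\varepsilon)\ge R\}$ and $\sS=\sup\{\sigma:\IG(\sigma)\ge R\}$. Following \cite{Mas24}, the entropy thresholds $\hE$ and $\hG$ are the values of $H(Z_t|Y_t)$ at these two noise levels. In particular, $\hE=\eS H(Z)$. We study the gap
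\begin{equation}\label{eq:gap}
\Gamma(h)=\hG-\hE=(1-\eS)H(Z)-I(Z;Z+\sS W).
\end{equation}

We write $\oint$ for the average over $|z|=1$, and $\mu_k$ for the group of $k$th roots of unity. The logarithmic Mahler measure $\mah(f)=\oint\ln|f|$ is additive under products. It is nonnegative on nonzero integer polynomials, and it vanishes on $z$ and on cyclotomic polynomials. For an algebraic number $\lambda$ with minimal polynomial $f$ over $\ZZ$, let $M(\lambda)=\ee^{\mah(f)}$.

Let $\Lambda$ be the set of nonzero complex numbers that are not roots of unity. By Kronecker's theorem, $M(\lambda)>1$ for algebraic $\lambda\in\Lambda$. Lehmer's conjecture asserts that these values are bounded away from $1$. The example in \cite{Leh33} has $M(\lambda)=1.17628\ldots$

Let $H_\ell(\lambda)=H(\sum_{t=0}^{\ell-1}X_t\lambda^t)$. This sequence is subadditive. We define the Garsia entropy and the critical rate by
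\[
\gar(\lambda)=\lim_{\ell\to\infty}\frac{H_\ell(\lambda)}{\ell}=\inf_\ell\frac{H_\ell(\lambda)}{\ell},
\qquad R_*=\inf_{\lambda\in\Lambda}\gar(\lambda).
\]
For transcendental $\lambda$ we have $\gar(\lambda)=1$. For algebraic $\lambda$, \cite[Thm.~5]{Bre20} gives an absolute constant $c>0$ such that
\begin{equation}\label{eq:BV}
c\min\{1,\log M(\lambda)\}\le\gar(\lambda)\le\min\{1,\log M(\lambda)\}.
\end{equation}
Thus $\gar>0$ on $\Lambda$ and $R_*<0.235$. Moreover, $R_*>0$ if and only if Lehmer's conjecture holds.

\section{Output Alphabet of an ISI Channel with Erasures Below the Critical Rate}

In this section, we show that a filter whose SIR is below $R_*$ has few output values, unless nearly all outputs are erased.

\begin{theorem}\label{thm:inverse}
Fix $0<R<R_*$ and an integer $J\ge3$. There are constants $b=b(J)$ and $C=C(R,J)$ such that every filter and every $\varepsilon<1$ with $\IE(\varepsilon)\le R$ satisfy
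\[
\log|\mZ|\le C\left(\frac{\log\nu}{1-\varepsilon}\right)^{b}\nu^{1/2+1/J}.
\]
\end{theorem}

The proof occupies the rest of the section. A low SIR yields input differences that are invisible on periodic sets of outputs. They place the rotations $h(\omega z)$ in a code of small dimension with a product structure. The minors of this code bound $|\mZ|$. The assumption $R<R_*$ gives the code a large minimum distance at every $z\in\Lambda$, and this forces the minors to be small.

\subsection{Undetected Input Differences}

Choose an integer $c_0\ge2$ and $c_1\in(0,1)$ such that $(1+1/c_0)(1+2c_1)R<R_*$. Put
\[
p=1-\varepsilon,\qquad n=c_0\nu,\qquad\eta=c_1p.
\]
Let $E_k$ be the set of polynomials $e$ of degree less than $2n$, with coefficients in $\{0,\pm1\}$, such that $he$ has no term of degree divisible by $k$.

\begin{lemma}\label{lem:diff}
Let $k\le n$, $\lambda\in\Lambda$, and $T\subset\{0,\dots,k-1\}$ with $|T|\le\eta k$. There is a polynomial $e$ with $e(\lambda)\ne0$ and $z^te\in E_k$ for all $t\in T$.
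\end{lemma}
\begin{IEEEproof}
Let $a_t=H(Z_t|Y_0^{t-1},X_{<0})$. The chain rule gives $I(X_0^{N-1};Y_0^{N-1}|X_{<0})=p\sum_{t<N}a_t$. Conditioning also on $X_0$ shows that $a_t\ge a_{t-1}$. Hence $pa_t\le\IE(\varepsilon)\le R$ for all $t$.

Let $N=n+\nu$, and let $S$ be the set of times in $[0,N)$ that are congruent modulo $k$ to an element of $-T$. Then $|S|\le2\eta N$, and
\begin{align*}
H(Z_S|X_{<0})&\le I(Z_S;Y_0^{N-1}|X_{<0})+\textstyle\sum_{t\in S}a_t\\
&\le NR(1+2c_1)<nR_*\le H_n(\lambda).
\end{align*}
Put $x(z)=\sum_{t=0}^{n-1}X_tz^t$ and condition also on $X_{\ge n}$. We find that the coefficients of $hx$ indexed by $S$ have less joint entropy than $x(\lambda)$, so they do not determine $x(\lambda)$. Take two input blocks $x,x'$ for which these coefficients agree but $x(\lambda)\ne x'(\lambda)$, and let $e=(x-x')/2$.
\end{IEEEproof}

Put $\rho=2\eta^{-1}\ln n$ and $\kappa=n^{1/J}$. In the rest of this section, implied constants depend only on $J$. It suffices to prove, for large $\nu$, that
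\begin{equation}\label{eq:goal}
\ln|\mZ|\le\rho^{O(1)}\kappa\sqrt n .
\end{equation}
We may assume $\rho\le\kappa$, since otherwise $\log|\mZ|\le n<\rho^J$. By Bertrand's postulate, choose primes $k_j\in(2^{j-1}\kappa,2^j\kappa]$ for $j=1,\dots,J$. Then $1/\eta\le k_j\le n$, and $K=k_1\cdots k_J$ satisfies $\nu<K=O(n)$.

\begin{lemma}\label{lem:rank}
For $k=k_j$, the matrix $(e(\zeta z))_{e\in E_k,\,\zeta\in\mu_k}$ has rank at least $k-\rho$ over the field of rational functions.
\end{lemma}
\begin{IEEEproof}
Let $U$ be the set of residues modulo $k$ of the orders of vanishing at $z=0$ of the nonzero elements of $E_k$. Take one row for each residue, divide it by its lowest power of $z$, and set $z=0$. This gives distinct rows of the Fourier matrix up to sign, so the rank is at least $|U|$.

Suppose that $k-|U|>\rho$. Form $T$ from $\lfloor\eta k\rfloor\ge\eta k/2$ independent uniform residues. The probability that some translate of $T$ lies in $U$ is less than $k\ee^{-\rho\eta/2}\le1$. However, Lemma~\ref{lem:diff} provides such a translate for every $T$.
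\end{IEEEproof}

\subsection{A Code of Small Dimension}

Let $F=\QQ(\mu_K)$. We call a polynomial \emph{small} if its coefficients lie in $\ZZ[\mu_K]$, its degree is at most $\rho^{O(1)}\kappa n$, and all its Galois conjugates are bounded by $\exp(\rho^{O(1)}\kappa)$ on $|z|=1$. Rotations $z\mapsto\omega z$ with $\omega\in\mu_K$ preserve smallness. So do sums and products of $\rho^{O(1)}$ terms and determinants of order $\rho^{O(1)}$. We nest these operations only $O(1)$ times. The minors of the matrix in Lemma~\ref{lem:rank} are small, as they have degree at most $2nk$ and conjugates bounded by $(2nk)^k$.

Let $\mC$ be the space of vectors $(c_\omega)_{\omega\in\mu_K}$ over $F(z)$ with
\begin{equation}\label{eq:checks}
\sum_{\zeta\in\mu_{k_j}}e(\zeta\omega z)\,c_{\zeta\omega}=0
\end{equation}
for all $j$, $e\in E_{k_j}$, and $\omega\in\mu_K$. Let $d=\dim\mC$. We view $\mu_K$ as the array $\mu_{k_1}\times\dots\times\mu_{k_J}$, so that each check involves one axis-parallel line.

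By Lemma~\ref{lem:rank} and Cramer's rule, \eqref{eq:checks} is equivalent to
\begin{equation}\label{eq:sparse}
q_j(\omega z)\,c_{\zeta\omega}=\sum_{\beta\in B_j}a^{(j)}_{\zeta,\beta}(\omega z)\,c_{\beta\omega}
\end{equation}
for all $j$, $\zeta\in\mu_{k_j}$, and $\omega\in\mu_K$. Here $B_j\subset\mu_{k_j}$ has at most $\rho$ elements, and the polynomials $q_j\ne0$ and $a^{(j)}_{\zeta,\beta}$ are small. For $\zeta\in B_j$, the equation is the trivial identity.

Write $\omega=\omega_1\cdots\omega_J$ and apply \eqref{eq:sparse} along each axis in turn. This expresses $c_\omega$ through the entries indexed by $B=B_1\cdots B_J$, with small numerators and the small denominator
\[
\tilde Q_\omega(z)=\prod_{j=1}^J\ \prod_{\beta\in B_1\cdots B_{j-1}}q_j(\beta\omega_{j+1}\cdots\omega_Jz).
\]
In particular, $d\le|B|\le\rho^J$. Substitute these expressions into \eqref{eq:sparse} and clear the at most $\rho+1$ denominators in each equation. We obtain a system in $|B|$ unknowns, with small coefficients, whose solutions are exactly the restrictions of codewords to $B$. A second use of Cramer's rule gives a set $A_0\subset B$ of size $d$ and a small $q_0\ne0$ such that, on $\mC$,
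\begin{equation}\label{eq:info}
Q_\omega c_\omega=\sum_{\beta\in A_0}b_{\omega,\beta}\,c_\beta,\qquad Q_\omega=q_0\tilde Q_\omega,
\end{equation}
with small $b_{\omega,\beta}$.

The content $\cont(f)$ is the ideal of $\ZZ[\mu_K]$ generated by the coefficients of $f$. It is multiplicative by Gauss's lemma. Rotations change neither contents nor Mahler measures. Therefore $\cont(Q_\omega)$ does not depend on $\omega$. Neither does $\mah(Q_\omega^\tau)$, for each automorphism $\tau$ of $F$.

\subsection{Counting the Output Values}

Let $\mM$ be the set of $f\in\ZZ[z]$ with $(f(\omega z))_\omega\in\mC$. Equivalently, $fe$ has no term of degree divisible by $k_j$, for all $j$ and $e\in E_{k_j}$. These are integer linear conditions satisfied by $h$, so $h$ is a real linear combination of elements of $\mM$.

Put $y=z^K$ and use the polyphase coordinates $f=\sum_{i=0}^{K-1}f_i(y)z^i$. Then $\mM\subset\ZZ[y]^K$ is the kernel of a matrix over $\ZZ[y]$. The invertible matrix $V(z)=((\omega z)^i)_{i,\omega}$ maps the kernel of the same matrix over $F(z)$ onto $\mC$. Thus $\mM$ has rank $d$. The kernel $\mM$ is projective because $\ZZ[y]$ has global dimension two, and finitely generated projective $\ZZ[y]$-modules are free \cite{Ses58}.

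Let $g_1,\dots,g_d$ be a basis of $\mM$, with $d\times K$ polyphase matrix $G(y)$. Since $\ZZ[y]^K/\mM$ is torsion-free, $\mM$ becomes a direct summand after localization at any prime element. Hence the maximal minors of $G$ have no common prime factor. It follows that their coefficients have greatest common divisor $1$, and that $G(y)$ has rank $d$ at every complex $y$.

For $A\subset\mu_K$ with $|A|=d$, let
\[
\Delta_A(z)=\det(g_i(\omega z))_{i\le d,\ \omega\in A}.
\]
These are the maximal minors of $G(z^K)V(z)$. By \eqref{eq:info},
\begin{equation}\label{eq:minors}
\Delta_A\prod_{\omega\in A}Q_\omega=N_A\,\Delta_{A_0}
\end{equation}
with $N_A$ small. In particular, $\Delta_{A_0}\ne0$.

\begin{lemma}\label{lem:count}
$\ln|\mZ|\le\frac d2\ln(2\pi\ee K)+\oint\ln\max_A|\Delta_A|$.
\end{lemma}
\begin{IEEEproof}
Since $K>\nu$, the polyphase vector $\boldsymbol h$ of $h$ is constant. It equals $a(y)G(y)$ for some $a\in\RR[y]^d$. Let $u(y)=\sum_{t=0}^{\ell-1}u_ty^t$ with $u_t\in\{0,1\}^K$. Then $Gu$ modulo $y^\ell-1$ determines all the products $\boldsymbol h\cdot u_t$, so it takes at least $|\mZ|^\ell$ values. The map $u\mapsto Gu$ is given by a block-circulant $d\ell\times K\ell$ integer matrix $\boldsymbol G$ with
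\[
\det\boldsymbol G\boldsymbol G^{\mathsf T}=\prod_{y\in\mu_\ell}\det G(y)G(y)^*>0 .
\]

Let $\Pi$ be the half-open parallelepiped spanned by $d\ell$ independent columns of $\boldsymbol G$. Its integer translates cover each point exactly $\operatorname{vol}\Pi$ times. Its translates by the values $\boldsymbol Gu$ lie in $\boldsymbol G[0,2]^{K\ell}$. The number of values is therefore at most the volume of that set. Enclosing the cube in a ball of radius $\sqrt{K\ell}$ gives
\[
|\mZ|^\ell\le(2\pi\ee K)^{d\ell/2}(\det\boldsymbol G\boldsymbol G^{\mathsf T})^{1/2}.
\]
Take logarithms, divide by $\ell$, and let $\ell\to\infty$. The last factor contributes $\frac12\oint\ln\det GG^*$. On $|z|=1$, the matrix $V/\sqrt K$ is unitary, so the Cauchy--Binet formula gives $\det GG^*=K^{-d}\sum_A|\Delta_A|^2\le\max_A|\Delta_A|^2$.
\end{IEEEproof}

\subsection{Bounding the Minors}

For $\lambda\in\Lambda$, let $\mC(\lambda)$ be the complex span of the vectors $(g_i(\omega\lambda))_\omega$. It has dimension $d$ and satisfies \eqref{eq:checks} at $z=\lambda$.

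\begin{lemma}\label{lem:dist}
For $\lambda\in\Lambda$, every nonzero $c\in\mC(\lambda)$ has at least $\eta^JK$ nonzero entries.
\end{lemma}
\begin{IEEEproof}
Let $c_\omega\neq0$, fix $j$, and put $s=\lfloor\eta k_j\rfloor$. Apply Lemma~\ref{lem:diff} at the point $\omega\lambda$ with $T=\{0,\dots,s-1\}$. The vector $v_\zeta=e(\zeta\omega\lambda)c_{\zeta\omega}$, $\zeta\in\mu_{k_j}$, is nonzero. By \eqref{eq:checks}, $\sum_\zeta\zeta^tv_\zeta=0$ for $0\le t<s$. As in the BCH bound, $v$ then has at least $s+1>\eta k_j$ nonzero entries. Thus any axis-parallel line that meets the support of $c$ has at least a fraction $\eta$ of its points in the support. Induction on the number of axes proves the claim.
\end{IEEEproof}

Let $\mathbb E_\tau$ denote the average over the automorphisms of $F$.

\begin{lemma}\label{lem:mahler}
$\mathbb E_\tau\,\mah(\Delta_{A_0}^\tau)\le\rho^{O(1)}\kappa$.
\end{lemma}
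\begin{IEEEproof}
The $\Delta_A$ have no common zero in $\Lambda$. By \eqref{eq:minors}, each zero $\lambda\in\Lambda$ of $\Delta_{A_0}$ is thus a zero of some $Q_\omega$, and there are $n^{O(1)}$ such points. Fix one, and draw positions from $\mu_K$ independently and uniformly. Consider the subspace of $\mC(\lambda)$ that vanishes at all positions drawn so far. While it is nonzero, each draw lowers its dimension with probability at least $\eta^J$, by Lemma~\ref{lem:dist}. By Markov's inequality, it is zero after $\lceil2d\eta^{-J}\rceil$ draws with probability at least $1/2$.

Repeat this $O(\ln n)$ times and take a union bound over $\lambda$. We obtain a set $S\supset A_0$ of size $\rho^{O(1)}$ such that, for each of these zeros, $\Delta_A(\lambda)\ne0$ for some $A\subset S$. The polynomial
\[
Q=K^d\prod_{\omega\in S}Q_\omega
\]
is small. By \eqref{eq:minors}, it vanishes at each point of $\Lambda$ at least to the same order as $\Delta_{A_0}$.

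Next we compare contents. Inverting $V$ shows that $K^d$ times any maximal minor of $G(z^K)$ is, up to a power of $z$, a $\ZZ[\mu_K]$-linear combination of the $\Delta_A$. Hence $K^d\in\sum_A\cont(\Delta_A)$. By \eqref{eq:minors}, $\cont(\Delta_{A_0})$ divides $\cont(Q_1)^d\cont(\Delta_A)$ for every $A$. So it divides $K^d\cont(Q_1)^d$, and therefore $\cont(Q)$.

Now take the norms $\prod_\tau\Delta_{A_0}^\tau$ and $\prod_\tau Q^\tau$, which lie in $\ZZ[z]$. Both comparisons pass to the norms. After removal of its cyclotomic factors and its power of $z$, the first norm thus divides the second in $\ZZ[z]$. Consequently, $\mathbb E_\tau\mah(\Delta_{A_0}^\tau)\le\mathbb E_\tau\mah(Q^\tau)\le\rho^{O(1)}\kappa$.
\end{IEEEproof}

To pass from $\Delta_{A_0}$ to all minors, we use Cartan's minimum modulus theorem \cite[Ch.~I, Thm.~11]{Lev80}. Let $\phi$ be holomorphic with $|\phi|\le\ee^{P}$ on $|z-z_0|\le2\ee\delta$, let $\phi(z_0)=1$, and let $0<s\le1$. The theorem states that $\ln|\phi|\ge-(2+\ln\frac{3\ee}{2s})P$ on $|z-z_0|\le\delta$, outside discs whose radii sum to at most $4s\delta$.

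\begin{lemma}\label{lem:cartan}
Let $f_1,\dots,f_K$ be polynomials of degree at most $N$, bounded by $1$ on $|z|=1$, with $\mah(f_i)\ge-D$, where $N,D\ge1$. Then
\[
\oint\max_i\ln\frac1{|f_i|}=O\big((\sqrt{ND}+D)\ln 2K\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $\delta=\min\{1,\sqrt{D/N}\}$, and cover the circle by $O(1/\delta)$ arcs of length $\delta$. Each arc contains a point $z_0$ with $\ln|f_i(z_0)|\ge-2\pi D/\delta$. Also $|f_i(z)|\le\max\{1,|z|\}^N$. Cartan's theorem thus applies to $f_i/f_i(z_0)$ with $P=2\ee\delta N+2\pi D/\delta=O(\sqrt{ND}+D)$. Taking $s=\ee^{-u}$ with $u\ge0$, we see that $\ln(1/|f_i|)>(5+u)P$ only on a subset of the circle of measure $O(\ee^{-u})$. A union bound over $i$ and integration over $u$ finish the proof.
\end{IEEEproof}

We can now prove \eqref{eq:goal}. Choose $L=\rho^{O(1)}\kappa$ such that all conjugates of all $Q_\omega$ and $N_A$ have degree at most $nL$ and modulus at most $\ee^{L-1}$ on $|z|=1$. The number $D_\tau=L-\mah(Q_\omega^\tau)\ge1$ does not depend on $\omega$. Moreover, $\mathbb E_\tau D_\tau\le L$, because the norm of $Q_\omega$ is a nonzero integer polynomial.

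Each $\tau$ permutes the $\Delta_A$ up to sign. Apply $\tau$ to \eqref{eq:minors}, and use Lemma~\ref{lem:cartan} for the polynomials $\ee^{-L}Q^\tau_\omega$. This gives
\begin{multline*}
\oint\ln\max_A|\Delta_A|\le\mah(\Delta_{A_0}^\tau)+L\\
+O\big(d\,(\sqrt{nLD_\tau}+D_\tau)\ln 2K\big).
\end{multline*}
By Lemma~\ref{lem:mahler} and concavity, the average of the right side over $\tau$ is at most $\rho^{O(1)}\kappa\sqrt n$. Lemma~\ref{lem:count} now gives \eqref{eq:goal}, which proves Theorem~\ref{thm:inverse}.

\section{SIR Thresholds for ISI Channels of Large Memory}

From here on, $R\in(0,1)$ is fixed, $\nu\to\infty$, and implied constants may depend on $R$. We bound the two terms of \eqref{eq:gap} in turn.

\subsection{Thresholds for ISI Channels with Erasures}

\begin{proposition}\label{prop:erasure}
The supremum of $(1-\eS)H(Z)$ over all filters is $O(\nu^{1-\alpha})$ if $R<R_*$, where $\alpha>0$ is an absolute constant. It is $\Theta(\nu)$ if $R>R_*$.
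\end{proposition}
\begin{IEEEproof}
We always have $H(Z)\le\log|\mZ|\le\nu+1$. Let $R<R_*$. Take $J=3$ in Theorem~\ref{thm:inverse}, where we may assume $b\ge2$, and put $\alpha=1/(12b)$. If $1-\eS\le\nu^{-\alpha}$, the bound is immediate. Otherwise $\IE(1-\nu^{-\alpha})<R$, and the theorem gives $H(Z)=O(\nu^{11/12}\log^b\nu)=O(\nu^{1-\alpha})$.

Now let $R>R_*$. Choose $\lambda\in\Lambda$ and $R'$ with $\gar(\lambda)<R'<R$. There is a $C_0>0$ such that $H_\ell(\lambda)\le R'\ell+C_0$ for all $\ell$. Let $\varphi:\QQ(\lambda)\to\RR$ be injective and $\QQ$-linear, and take the taps $h_i=\varphi(\lambda^i)$. Then $H(Z)=H_{\nu+1}(\lambda)\ge(\nu+1)\gar(\lambda)$, and
\[
Z_t=\varphi\Big(\lambda^t\sum_{j=t-\nu}^tX_j\lambda^{-j}\Big).
\]
For each unerased time $t$, cut the input sequence just before $t-\nu$ and just after $t$. If $r$ of the $N$ outputs are unerased, the $N+\nu$ inputs are split into at most $2r+1$ blocks. All unerased outputs are functions of the block sums of $X_j\lambda^{-j}$. The sum over a block of length $\ell$ has entropy $H_\ell(\lambda)$. The unerased outputs therefore have entropy at most $R'(N+\nu)+C_0(2r+1)$. Averaging over the erasure pattern gives
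\begin{equation}\label{eq:plateau}
\IE(\varepsilon)\le R'+2C_0(1-\varepsilon)
\end{equation}
for every $\nu$. Hence $1-\eS\ge(R-R')/(2C_0)$.
\end{IEEEproof}

For an explicit example, let $\theta=1.3247\ldots$ be the real root of $z^3-z-1$. Define the \emph{one-pole filter} by
\[
h_i=\theta^{-i}=(0.7548\ldots)^i,\qquad0\le i\le\nu .
\]
We use Garsia's separation argument \cite{Gar62}. The other two conjugates of $\theta$ have modulus $\theta^{-1/2}$. If $e$ has coefficients in $\{0,\pm1\}$ and $e(\theta)\ne0$, then the norm of $e(\theta)$ is a nonzero integer, so $|e(\theta)|\ge(1-\theta^{-1/2})^2$. Thus $\sum_{t<\ell}X_t\theta^t$ takes at most
\[
1+\frac{\theta^\ell-1}{(\theta-1)(1-\theta^{-1/2})^2}\le180\,\theta^\ell
\]
values. Since $H_\ell(1/\theta)=H_\ell(\theta)$, the bound \eqref{eq:plateau} holds with $R'=0.406$ and $C_0=7.5$. For $R>0.406$ and every $\nu$, we get
\begin{equation}\label{eq:plastic}
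\eS\le\varepsilon_0:=1-(R-0.406)/15<1,
\end{equation}
although $H(Z)$ grows linearly with $\nu$.

\subsection{Thresholds for ISI Channels with AWGN}

Let $\psi(\sigma)=\frac12\oint\ln(1+|h|^2/\sigma^2)$ be the information rate, in nats, for independent standard Gaussian inputs. Then $\IG(\sigma)\le\psi(\sigma)/\ln2$.

In the other direction, $\IG(\sigma)=I(X_0;Y_{-\infty}^{\infty}|X_{<0})$. The optimal decision-feedback equalizer estimates $X_0$ from these variables with mean squared error $\ee^{-2\psi}$ \cite{Sal73,Sha96}. The sign of its estimate is wrong with probability at most $\ee^{-2\psi}$. Let $h_b$ be the binary entropy function on $[0,1/2]$. By Fano's inequality, $\IG(\sigma)\ge R$ whenever $\ee^{-2\psi(\sigma)}\le h_b^{-1}(1-R)$. Hence $0<\sS<\infty$ and
\begin{equation}\label{eq:psi}
\psi(\sS)\le\psi_R:=-\tfrac12\ln h_b^{-1}(1-R).
\end{equation}

\begin{proposition}\label{prop:upper}
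Every filter satisfies
\[
I(Z;Z+\sS W)\le\big(2\sqrt{\nu\psi_R}+\psi_R\big)/\ln2 .
\]
For the one-pole filter, $I(Z;Z+\sS W)=O(1)$.
\end{proposition}
\begin{IEEEproof}
Let $\sigma=\sS$. By spectral factorization, $1+|h|^2/\sigma^2=|P|^2$ on $|z|=1$, for a polynomial $P$ of degree at most $\nu$ with no zero in $|z|\le1$. The function $\ln|P|$ is harmonic and nonnegative in the disc, with value $\psi(\sigma)\le\psi_R$ at $0$.

Let $|z|=1$, $0<u\le1$, and $r=(1-u)/(1+u)$. Harnack's inequality gives $\ln|P(rz)|\le\psi_R/u$. Each zero $w$ of $P$ satisfies $|z-w|\le\frac2{1+r}|rz-w|=(1+u)|rz-w|$. Hence $\ln|P(z)|\le\nu u+\psi_R/u$. Take $u=\min\{1,\sqrt{\psi_R/\nu}\}$ and use
\[
I(Z;Z+\sigma W)\le\tfrac12\log\Big(1+\frac{\|h\|_2^2}{\sigma^2}\Big)\le\max_{|z|=1}\log|P(z)| .
\]
For the one-pole filter, $h_0=1$ implies $\mah(h)\ge0$, so $\psi(\sigma)\ge-\ln\sigma$. Thus $\sigma\ge\ee^{-\psi_R}$, while $\|h\|_2$ is bounded.
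\end{IEEEproof}

The order $\sqrt\nu$ is attained. Let $m=\lfloor\sqrt\nu\rfloor$ and
\[
f(z)=(1+z+\dots+z^{m-1})^m .
\]
Perturb the coefficients $f_0,\dots,f_\nu$ by a total of at most $1$ in absolute value, so that they become linearly independent over $\QQ$. We call the result the \emph{narrowband filter}.

\begin{proposition}\label{prop:narrow}
The narrowband filter has $H(Z)=\nu+1$ and
\begin{align*}
(1-\eS)H(Z)&\le-\ln(1-R),\\
I(Z;Z+\sS W)&\ge(R/6-o(1))\sqrt\nu .
\end{align*}
\end{proposition}
\begin{IEEEproof}
Each output determines its $\nu+1$ inputs. Thus $H(Z)=\nu+1$ and $\IE(\varepsilon)=1-\varepsilon^{\nu+1}$. The first inequality follows from $1-\varepsilon\le-\ln\varepsilon$.

Put $\sigma_0=m^m2^{-Rm/3}$. We have $|f|\le m^m$ on the unit circle. Outside the arc $|\arg z|<2\pi/m$, which has relative length $2/m$, we have $|f|\le(m/2)^m$. Hence
\begin{equation}\label{eq:narrow}
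\IG(\sigma_0)\le\frac{\psi(\sigma_0)}{\ln 2}\le\frac2m\Big(\frac{Rm}3+1\Big)+o(1)=\frac{2R}3+o(1).
\end{equation}
So $\sS\le\sigma_0$ for large $\nu$, and it suffices to bound $I(Z;Z+\sigma_0W)$ from below.

The coefficients of $f$ are log-concave, and $f_i=\binom{i+m-1}{m-1}$ for $i<m$. In particular $f_{m-1}=2f_{m-2}$, so $f_{i+1}\le2f_i$ for all $i\ge m-2$. Also $f_{m-2}\le4^m\le\sigma_0$, while the central coefficient is at least $m^m/(\nu+1)$. Therefore each interval $[4^j\nu\sigma_0,\,2\cdot4^j\nu\sigma_0]$ with $0\le j<s$ contains a coefficient, for some $s=Rm/6-O(\log m)$.

Select one position for each interval. The $2^s$ signed sums of the selected taps are at least $\frac23\nu\sigma_0-2$ apart. Given the other inputs, the selected inputs can thus be recovered from $Z+\sigma_0W$ with error probability $o(1)$. Fano's inequality gives $I(Z;Z+\sigma_0W)\ge(1-o(1))s-1$.
\end{IEEEproof}

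The same construction shows that the exponent $1/2$ in Theorem~\ref{thm:inverse} cannot be lowered. Round the coefficients of $f/\sigma_0$ to integers, and call the resulting output $Z'_t$. The selected taps still have distinct signed sums, so $H(Z')\ge s$. Let $Y_t$ be the output of the narrowband filter with AWGN of level $\sigma_0$. Then $Z'_t-Y_t/\sigma_0$ has variance $O(\nu)$, so $H(Z_t'|Y_t)=O(\log\nu)$. By \eqref{eq:narrow}, the rounded filter has
\[
\IE(\varepsilon)\le2R/3+o(1)+O((1-\varepsilon)\log\nu).
\]
This is below $R$ for a suitable $1-\varepsilon$ of order $1/\log\nu$, although $H(Z')=\Omega(\sqrt\nu)$.

\section{Comparison of Erasures and AWGN}

We can now state the range of the gap $\Gamma=\hG-\hE$.

\begin{theorem}\label{thm:main}
Fix $R\in(0,1)$, and let $h$ range over the real filters of memory at most $\nu$. As $\nu\to\infty$:
\begin{enumerate}
\item[(a)] $\inf_h\Gamma(h)=-\Theta(\sqrt\nu)$;
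\item[(b)] $\sup_h\Gamma(h)=\Theta(\nu)$ if $R>R_*$, and in particular if $R\ge0.235$;
\item[(c)] $\sup_h|\Gamma(h)|=O(\nu^{1-\alpha})$ if $R<R_*$, for an absolute constant $\alpha>0$.
\end{enumerate}
Consequently, $\sup_h|\Gamma(h)|=o(\nu)$ for some $R\in(0,1)$ if and only if Lehmer's conjecture is true.
\end{theorem}
\begin{IEEEproof}
Use \eqref{eq:gap}. Part (a) follows from Propositions~\ref{prop:upper} and~\ref{prop:narrow}. Parts (b) and (c) follow from Propositions~\ref{prop:erasure} and~\ref{prop:upper}. By (b) and (c), a rate with $\sup_h|\Gamma(h)|=o(\nu)$ exists if and only if $R_*>0$. By \eqref{eq:BV}, this is Lehmer's conjecture.
\end{IEEEproof}

\begin{table}[!t]
\caption{Entropy thresholds of the two filters for $0.406<R<1$}
\label{tab:two}
\centering
\begin{tabular}{lccc}
\toprule
Filter & $H(Z)$ & $H(Z)-\hE$ & $H(Z)-\hG$\\
\midrule
One-pole & $\Theta(\nu)$ & $\ge(1-\varepsilon_0)H(Z)$ & $O(1)$\\
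Narrowband & $\nu+1$ & $O(1)$ & $\Omega(\sqrt\nu)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:two} collects \eqref{eq:plastic} and Propositions~\ref{prop:upper} and~\ref{prop:narrow} for $R>0.406$. It shows that the entropy ranking can be reversed. Take a one-pole filter of large memory, with output entropy $H_1$. Take a narrowband filter with output entropy $H_2=\lfloor(1+\varepsilon_0)H_1/2\rfloor$. With erasures, the narrowband filter has the higher threshold, since $H_2-O(1)>\varepsilon_0H_1$. With AWGN, it has the lower one, since $H_2<H_1-O(1)$.

Normalizing by $H(Z)$, as is also done in \cite{Mas24}, does not remove the reversal. With erasures, the normalized threshold tends to $1$ for the narrowband filter and is at most $\varepsilon_0$ for the one-pole filter. With AWGN, the two values are $1-\Omega(H_1^{-1/2})$ and $1-O(H_1^{-1})$, respectively.

Table~\ref{tab:two}, and hence the reversal, also holds for BP and MAP thresholds. Fix a regular LDPC coset ensemble, coupled or not, with variable node degree at least $3$ and design rate $R\in(0.406,1)$. Define its BP threshold by density evolution for joint detection and decoding \cite{Kav03,Mas24}. A random coset makes the inputs uniform and reveals at most $1-R$ bits per symbol. So neither threshold exceeds the SIR threshold, which gives the two lower bounds in the table.

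The two $O(1)$ entries need only be checked for BP. For the narrowband filter, the detector output is erased with probability $\varepsilon^{\nu+1}$, whatever the a-priori information. The threshold is then $\varepsilon_{\mathrm{BEC}}^{1/(\nu+1)}$, where $\varepsilon_{\mathrm{BEC}}>0$ is the erasure threshold of the ensemble without ISI. The one-pole filter satisfies $|h(z)|\ge(\theta-1)/(\theta+1)$ on $|z|=1$. The optimal detector is at least as informative as a zero-forcing equalizer, whose noise has standard deviation at most $\sigma(\theta+1)/(\theta-1)$. Density evolution therefore succeeds at a value of $\sigma$ that does not depend on $\nu$, and $I(Z;Z+\sigma W)=O(1)$ at that value.

\section{Conclusions}

We have bounded the accuracy with which erasure thresholds predict AWGN thresholds of ISI channels on the entropy scale. For SIR thresholds at rates above $R_*$, which include rate $1/2$, the worst errors in the two directions have exact orders $\sqrt\nu$ and $\nu$. We have further shown that the linear error disappears at all rates below $R_*$, and that such rates exist if and only if Lehmer's conjecture holds. Finally, two explicit families show that the consistent ranking found in \cite{Mas24} for three filters does not extend to all filters. The case $R=R_*$, and the exact order of $\sup_h\Gamma(h)$ below $R_*$, remain open.

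\end{document}
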